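\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Lik}{\mathcal{L}}
\newcommand{\Gam}{\mathrm{Gamma}}
\newcommand{\Bet}{\mathrm{Beta}}
\newcommand{\Bf}{\mathrm{B}}
\newcommand{\bpi}{\boldsymbol{\pi}}
\newcommand{\crho}{\breve{\rho}}

\title{The Price of Calibration in Dirichlet--Gamma Claims Reserving:\\
Sharp Bounds on the Predictive Mean and Tail}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the Dirichlet--Gamma reserving hierarchy, the closed-form predictive of Van
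Oirbeek and Verdonck (2026) has moments only of order below $cF$, and its mean,
when finite, overstates the reserve by the factor $cF/(cF-1)$. Here $c$ is the
concentration and $F$ the expected share paid. We determine how much of this
any procedure can avoid while its quantiles keep at least their nominal
coverage. First, with free accident-year levels and known allocation
parameters, the smallest worst-case bias is an explicit constant, attained by a
randomised procedure. A calibrated and unbiased predictive exists if and only
if $c$ reaches a threshold $c^*(F)$, which is at least $a_*/F$, with
$a_*\approx6.6$, and exceeds $1/(1-F)$. Second, in the same setting, this
threshold decides whether calibrated predictives for many independent years of
equal maturity can be joined, by any dependence structure, into a consistent
predictive of their total. Third, when $c$ is unknown and unrestricted, every
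predictive of the total reserve with at least nominal coverage at all
confidence levels has, almost surely, no finite moment of any positive order.
We find the lightest possible tail. With $I$ accident years and an unknown
development pattern, it is of order $(\log r)^{-I}$ under free levels and
$(\log r)^{-(2I-1)}$ under levels anchored to known exposures.
\end{abstract}

\section{Introduction}\label{sec:intro}

\subsection{The quantiles and the mean of a reserve distribution}

A predictive distribution of the reserve has two uses. Its quantiles set
capital, and should be exceeded no more often than they state. Its mean is the
best estimate, and should be right on average. The true conditional law of the
reserve serves both, but it depends on parameters that are not known.

\citet{VOV2026} propose a closed-form predictive for a hierarchy in which a
Gamma ultimate is allocated over development years by a Dirichlet vector of
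concentration $c$. For an accident year with paid amount $X$ and expected paid
share $F$, it is the law of
\begin{equation}\label{eq:closed}
X\,\frac{1-W^*}{W^*},\qquad W^*\sim\Bet\bigl(cF,\,c(1-F)\bigr).
\end{equation}
They record three difficulties with its moments. The mean is $cF/(cF-1)$ times
the Chain-Ladder reserve (their Theorem~4.1). The $k$-th moment exists only for
$k<cF$, which leads them to an operability bound: moments are reported when
$\hat cF\ge5$ (their Remark~4.3). Finally, integrating over the posterior of
$c$ improves coverage but leaves no finite moment at all (their Section~8.2).

These are properties of two particular algorithms. Another procedure might
recentre the distribution, borrow from other accident years, or treat $c$
differently. This paper determines what such changes can achieve. We call a
procedure \emph{prudent} if each of its quantiles covers the reserve with at
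least the nominal probability, whatever the unknown parameters, and
\emph{calibrated} if the probability is exactly nominal. Both requirements are
weaker than calibration conditional on the triangle, so the lower bounds apply
to conditionally calibrated procedures as well.

\subsection{Contributions}

The first contribution is the exact trade-off between coverage and bias for one
accident year, when the accident-year levels are free and both $c$ and the
development pattern are known. If coverage may fall short by $\delta$, the
smallest worst-case ratio of expected predictive mean to expected reserve is
\[
\Lambda_\delta=\frac{F}{1-F}\int_0^{1-\delta}\crho(u)\,du ,
\]
where $\crho$ is the greatest convex minorant of the quantile function of
$(1-W^*)/W^*$ (Theorem~\ref{thm:bias}). The bound holds for every procedure and
every triangle size, and a randomised procedure attains it. Among prudent
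procedures, the closed form has the least possible bias when $c(1-F)\le1$.
Otherwise its bias, when finite, can be reduced. It can be removed exactly when
$c\ge c^*(F)$, where $c^*(F)\sim a_*/F$ for young years, with $6<a_*<7$, and
$c^*(F)\sim1/(1-F)$ for mature ones (Theorem~\ref{thm:threshold}). This is an
operability bound for the problem, independent of the algorithm.

The second contribution shows that the same threshold governs diversification
(Theorem~\ref{thm:agg}). Take many independent years of equal maturity, each
with a prudent predictive. Below $c^*(F)$, whatever dependence joins the
predictives, there are levels at which the high quantiles of the total exceed
the realised total by a fixed factor, with probability bounded away from zero.
From $c^*(F)$ onwards, exactly calibrated marginals can be joined so that the
total has the Chain-Ladder centre and asymptotically the correct spread.

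The third contribution is the order of the lightest tail that a prudent
predictive of the total reserve can have, under six states of prior knowledge
(Theorem~\ref{thm:tail}). These include the original hierarchy, with known
exposures and all parameters unknown. If $c$ can be any positive number, every
prudent predictive has infinite mean on almost every triangle, however large
the triangle and however large $\hat c$. If the pattern is known and $c$ has a
known smallest value, that value sets the critical moment order.

\subsection{Related literature}

The Dirichlet allocation was introduced to reserving by \citet{SS2021}. The
closest work is \citet{VOV2026}, together with \citet{VO2026}, who studies
which dispersions survive a fit with free levels and how precisely they can be
estimated. Those papers concern parameter recovery and the performance of
specific predictives. The bounds here range over all predictives.

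The coverage criterion is the failure probability of \citet{GT2011}, applied to
reserve risk by \citet{FW2018}. \citet{LT2012} show that bootstrap predictives
increase the bias of tail estimates. Infinite moments of particular Bayesian
predictives are noted by \citet{Major2017} in reserving and by
\citet{Weitzman2009} in economics. Theorem~\ref{thm:tail} shows that in the
present model coverage alone forces them. It is related in spirit to the
impossibility theorem of \citet{GH1987} for confidence sets, although here each
individual quantile can be finite. \citet{Stein1959} showed that exact fiducial
distributions of many parameters can combine into a badly displaced
distribution of a sum. Theorem~\ref{thm:agg} says when this can be repaired
without giving up the calibration of the components.

Several tools are borrowed. Lower bounds on the expected size of confidence
sets go back to \citet{Pratt1961}, and our averaging over levels is a
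Hunt--Stein argument. Randomised forecasts that remain calibrated appear in
\citet{GBR2007}. The quantile bound for sums in Section~\ref{sec:agg} is
standard in risk aggregation \citep{BRV2017}, and the stratification there
follows \citet{Haber1966}. The comparison with a fixed density in
Section~\ref{sec:tail} is the device behind universal inference
\citep{WRB2020}.

\subsection{Paper structure}

Section~\ref{sec:notation} fixes the model. Sections~\ref{sec:mean},
\ref{sec:agg} and~\ref{sec:tail} treat the mean, aggregation and the tail.
Section~\ref{sec:empirical} evaluates the bounds on three benchmarks, and
Section~\ref{sec:discussion} discusses their scope. Two analytic lemmas are
proved in the appendix.

\section{Notation and data structure}\label{sec:notation}

Accident years are $i=1,\dots,I$ and development years $j=0,\dots,J-1$, with
$I\ge J\ge3$ throughout. The triangle $\D$ consists of the increments $X_{ij}$
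with $i+j\le I$. The ultimates $S_i$ and the allocations
$(X_{ij}/S_i)_j\sim\mathrm{Dirichlet}(c\bpi)$ are all independent. The pattern
$\bpi$ is a positive probability vector, $F_j=\pi_0+\dots+\pi_j$ and
$A_j=cF_j$. We use two models for the ultimates, with Gamma laws written in
shape and rate.
\begin{itemize}
\item \emph{Anchored levels}: $S_i\sim\Gam(\alpha E_i,\beta)$, with known
exposures $E_i>0$ and unknown $\alpha,\beta>0$. This is the hierarchy of
\citet{VOV2026}.
\item \emph{Free levels}: $S_i=\theta_iZ_i$ with
$Z_i\sim\Gam(\kappa_i,\kappa_i)$, known $\kappa_i>0$ and unknown
$\theta\in(0,\infty)^I$. As in the Chain-Ladder method, the level of one year
says nothing about the next.
\end{itemize}

Let $X_i$ be the amount paid to date, $R_i=S_i-X_i$ the reserve and
$W_i=X_i/S_i$. Year $i$ is \emph{open} if $I-i\le J-2$, and otherwise $W_i=1$.
For an open year write $F=F_{I-i}$, $a=cF$ and $b=c(1-F)$. Then
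$W_i\sim\Bet(a,b)$ and
\begin{equation}\label{eq:CL}
\E R_i=(b/a)\,\E X_i .
\end{equation}
The ratio $V=R_i/X_i$ has density $g(r)=r^{b-1}(1+r)^{-c}/\Bf(a,b)$,
distribution function $G$ and quantile function $\rho=G^{-1}$ on $[0,1)$.

With $C_{ij}=X_{i0}+\dots+X_{ij}$, the reciprocal link ratios
\[
Y_{ij}=C_{i,j-1}/C_{ij}\sim\Bet(A_{j-1},\,c\pi_j),\qquad 1\le j\le J-1,
\]
are independent, by the neutrality of the Dirichlet law. Of these,
$d=\sum_{j=1}^{J-1}(I-j)$ are observed, and together with the $X_i$ they
determine $\D$. Since $W_i$ is a product of unobserved ratios, the observed
ones are independent of all the pairs $(X_i,R_i)$.

\begin{definition}[Procedures]\label{def:proc}
A \emph{procedure} for a reserve $R$ is a measurable map from $(\D,\xi)$ to a
probability law $Q$ on $[0,\infty)$, where $\xi$ is an independent source of
random numbers. It may use any parameter declared known. Write
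$q_u=\inf\{r\ge0:Q([0,r])\ge u\}$ for its quantiles and
$m(Q)=\int_0^1q_u\,du$ for its mean. The procedure is
\emph{$\delta$-prudent} if
\[
\Pr(R\le q_u)\ge u-\delta
\]
for all $u\in(0,1)$ and all values of the unknown parameters. It is
\emph{prudent} if this holds with $\delta=0$, and \emph{calibrated} if it then
holds with equality. It is \emph{unbiased} if $\E\,m(Q)=\E R$ for all values of
the unknown parameters.
\end{definition}

With $(c,\bpi)$ known, the closed form \eqref{eq:closed} has $q_u=X_i\rho(u)$.
It is therefore calibrated for $R_i$ under both models.

\section{The mean of a prudent predictive}\label{sec:mean}

In this section and the next, levels are free and $(c,\bpi)$ is known. The
lower bounds then also hold for procedures that have to estimate $(c,\bpi)$. In
this section we fix an open year, hold the levels of the other years at
arbitrary values, and drop the index $i$.

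\subsection{The convex minorant}

The following lemma describes the greatest convex minorant $\crho$ of $\rho$.

\begin{lemma}[Form of the minorant]\label{lem:shape}
For $b>1$ the equation $rg(r)=G(r)$ has a unique positive root $r_0$. For
$b\le1$ put $r_0=0$. With $u_0=G(r_0)$,
\begin{equation}\label{eq:minorant}
\crho(u)=u\inf_{u\le v<1}\frac{\rho(v)}{v}
=\begin{cases}u\,r_0/u_0,&0<u\le u_0,\\ \rho(u),&u_0<u<1.\end{cases}
\end{equation}
The ratio $\crho/\rho$ is non-decreasing, and is below one on $(0,u_0)$.
\end{lemma}

\begin{proof}
For $b\le1$ the density decreases, so $\rho$ is convex with $\rho(0)=0$, and
all claims follow. For $b>1$ the density increases to its mode and then
decreases. The function $rg(r)-G(r)$ has derivative $rg'(r)$, so it rises from
$0$ and then falls to $-1$. It has one positive zero, which lies beyond the
mode. Hence $\rho(u)/u$ decreases strictly up to $u_0$ and increases
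afterwards, $\rho$ is convex on $[u_0,1)$, and $\rho'(u_0)=r_0/u_0$. The
right-hand side of \eqref{eq:minorant} therefore equals the middle expression,
is convex and lies below $\rho$. Every convex minorant lies below the chord on
$[0,u_0]$, so this one is the greatest. The last claim follows from the
monotonicity of $\rho(u)/u$.
\end{proof}

The next lemma is the source of the lower bounds in this section and the next.
It shows that dependence on the paid amount or on the rest of the triangle
gains nothing over randomisation, once the level is averaged over a long range.

\begin{lemma}[Averaging over the level]\label{lem:average}
Let $0<u\le1$ and $\ell<\int_0^u\crho$. There are finite $K>1$ and $M$,
depending only on $(u,\ell,a,b,\kappa)$, with the following property. If
jointly measurable statistics $t_v\ge0$, $0<v<u$, satisfy
$\Pr_\theta(R\le t_v)\ge v$ for all $\theta\in[1,K]$, then
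\begin{equation}\label{eq:average}
\int_1^K\E_\theta\Bigl[\int_0^u\min(t_v,MX)\,dv-\ell X\Bigr]
\frac{d\theta}{\theta^2}\ \ge\ 0 .
\end{equation}
\end{lemma}

\begin{proof}
Write $(X,R)=\theta(X^\circ,R^\circ)$. Let $\zeta$ collect the observed link
ratios, the other years and $\xi$. It is independent of $(X^\circ,R^\circ)$,
and its law does not involve $\theta$. Fix $v$ and put
$y(x)=\min\{t_v(x,\zeta)/x,\,M\}$.

Let $\log\Theta$ be uniform on $[0,\log K]$ and independent of everything else.
Given $(X^\circ,R^\circ,\zeta)$, the laws of $\Theta X^\circ$ and $\Theta$ are
at total variation distance $\Delta=\min\{1,|\log X^\circ|/\log K\}$. The event
$R\le t_v$ implies $V\le y(X)$ or $V>M$. Averaging its probability over
$\theta=\Theta$ gives
\[
v\le\Pr\bigl(V\le y(\Theta X^\circ)\bigr)+1-G(M)
\le\E\,G(y(\Theta))+\epsilon,\qquad \epsilon=\E\Delta+1-G(M).
\]
Since $y=\rho(G(y))\ge\crho(G(y))$, Jensen's inequality gives
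$\E\,y(\Theta)\ge\crho((v-\epsilon)_+)$. Using the total variation bound once
more,
\[
\frac1{\log K}\int_1^K\E_\theta\min(t_v,MX)\,\frac{d\theta}{\theta^2}
=\E\bigl[X^\circ y(\Theta X^\circ)\bigr]
\ge\crho\bigl((v-\epsilon)_+\bigr)\E X^\circ-M\,\E[X^\circ\Delta].
\]
The same average of $\E_\theta X$ equals $\E X^\circ$. After integration over
$v$, it therefore suffices that
\[
\int_0^{(u-\epsilon)_+}\crho(v)\,dv-M\,\frac{\E[X^\circ\Delta]}{\E X^\circ}
\ge\ell .
\]
Choose $M$ so that $\int_0^{(u-1+G(M))_+}\crho>\ell$. As $K\to\infty$, both
$\E\Delta$ and $\E[X^\circ\Delta]$ tend to zero by dominated convergence, so
the inequality holds for large $K$.
\end{proof}

\subsection{The smallest attainable bias}

Define
\[
\Lambda_\delta(a,b)=\frac ab\int_0^{1-\delta}\crho(u)\,du,
\qquad\Lambda=\Lambda_0 .
\]

\begin{theorem}[Bias against coverage]\label{thm:bias}
Let levels be free, let $(c,\bpi)$ be known, and let $0\le\delta<1$.
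\begin{enumerate}[label=(\roman*)]
\item Every $\delta$-prudent procedure for the reserve of an open year
satisfies
\[
\sup_\theta\frac{\E_\theta\,m(Q)}{\E_\theta R}\ge\Lambda_\delta(a,b).
\]
\item There is a procedure for which, at every $\theta$, the coverage of $q_u$
is $(u-\delta)_+$ and this ratio equals $\Lambda_\delta(a,b)$.
\item For $a\le1$, $\Lambda=\infty$. For $a>1$,
\begin{equation}\label{eq:Lambda}
\Lambda(a,b)=\frac ab\left[\frac{u_0r_0}{2}
+\frac{b(1-u_0)+u_0(1+r_0)}{a-1}\right].
\end{equation}
Moreover $\frac{a}{2(a-1)}<\Lambda\le\frac a{a-1}$, with equality if and only
if $b\le1$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Apply Lemma~\ref{lem:average} with $u=1-\delta$ and $t_v=q_{v+\delta}$. For
each $\ell<\int_0^{1-\delta}\crho$, some $\theta$ has
$\E_\theta m(Q)\ge\ell\,\E_\theta X$. Now use \eqref{eq:CL}.

(ii) For $x\in(0,1)$ define
\[
f_0(x,v)=\begin{cases}0,&0\le v\le u_0x,\\ r_0,&u_0x<v\le u_0,\\
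\rho(v),&u_0<v<1.\end{cases}
\]
This is non-decreasing and left-continuous in $v$. For $0<v\le u_0$ it equals
$r_0$ on a set of $x$ of length $v/u_0$, and vanishes elsewhere. Hence, for all
$v$,
\[
\int_0^1G(f_0(x,v))\,dx=v,\qquad\int_0^1f_0(x,v)\,dx=\crho(v).
\]
Take $\xi$ uniform on $(0,1)$ and $q_u=Xf_0(\xi,(u-\delta)_+)$.

(iii) By Lemma~\ref{lem:shape}, $\int_0^1\crho=u_0r_0/2+\E[V;V>r_0]$, which is
infinite for $a\le1$. For $a>1$, integrate
$\{r(1+r)g(r)\}'=\{b-(a-1)r\}g(r)$ over $(r_0,\infty)$. The boundary term is
$-u_0(1+r_0)$, which gives \eqref{eq:Lambda}. The inequalities follow from
Lemma~\ref{lem:shape}, $\int_0^1\rho=b/(a-1)$ and
$\int_0^{u_0}\rho\le u_0r_0$.
\end{proof}

\begin{remark}[Scope of the bound]\label{rem:scope}
Suppose that multiplying the payments of the year by a constant multiplies its
predicted reserve by the same constant. Coverage and bias ratio then do not
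depend on its level. For such a procedure the bound holds at every $\theta$,
and hence also at every parameter value of the anchored model. Note also that
part (ii) needs no external random numbers, since the probability integral
transform of $Y_{11}$ can serve as $\xi$.
\end{remark}

\subsection{The critical concentration}

By Lemma~\ref{lem:monotone}, $\Lambda$ extends continuously to infinite
arguments, decreases strictly in $a>1$ and does not increase in $b$. Thus
$\Lambda(a,\infty)$ is a lower bound for every $b$. It falls from $\infty$ to
$1/2$ as $a$ runs from $1$ to $\infty$. Let $a_*$ be the root of
$\Lambda(a,\infty)=1$.

In the limit $b=\infty$ the normalised ratio $(a/b)V$ becomes $a/\Gamma_a$,
where $\Gamma_a\sim\Gam(a,1)$. Its density is unimodal and vanishes at zero, so
the proof of Lemma~\ref{lem:shape} applies. If $z$ solves
$\Pr(\Gamma_a>z)=z^ae^{-z}/\Gamma(a)$, and $u_0$ is the common value, then
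\begin{equation}\label{eq:limit}
\Lambda(a,\infty)=\frac{au_0}{2z}+\frac a{a-1}\Bigl(1-u_0+\frac{u_0}z\Bigr).
\end{equation}
For integer $a$ the equation for $z$ is $\sum_{k<a}z^k/k!=z^a/(a-1)!$.
Table~\ref{tab:limit} shows that $6<a_*<7$, and interpolation gives
$a_*\approx6.6$.

\begin{table}[ht]\centering
\caption{The bias factor of the closed form and the lower bound
\eqref{eq:limit} for all prudent procedures, by $a=cF$.}\label{tab:limit}
\begin{tabular}{@{}lccccccc@{}}
\toprule
$a$&2&3&4&5&6&7&8\\
\midrule
$z$&1.618&2.270&2.945&3.640&4.349&5.071&5.804\\
$u_0$&0.519&0.604&0.660&0.699&0.728&0.752&0.770\\
Closed form, $a/(a-1)$&2.000&1.500&1.333&1.250&1.200&1.167&1.143\\
Lower bound, $\Lambda(a,\infty)$&1.924&1.392&1.200&1.096&1.029&0.981&0.945\\
\bottomrule
\end{tabular}
\end{table}

\begin{theorem}[Critical concentration]\label{thm:threshold}
Let levels be free and let $(c,\bpi)$ be known. For each $F\in(0,1)$ there is a
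unique $c^*(F)$ with $\Lambda(c^*F,c^*(1-F))=1$. If $c\ge c^*(F)$, an open year
with expected paid share $F$ has a calibrated and unbiased procedure. If
$c<c^*(F)$, it has no prudent and unbiased procedure. Furthermore
\[
c^*(F)\ge\frac{a_*}F,\qquad c^*(F)>\frac1{1-F},\qquad
\lim_{F\to0}Fc^*(F)=a_*,\qquad\lim_{F\to1}(1-F)c^*(F)=1 .
\]
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:monotone} and Theorem~\ref{thm:bias}(iii), the map
$c\mapsto\Lambda(cF,c(1-F))$ is infinite up to $1/F$ and then decreases
continuously and strictly from $\infty$ to $1/2$. This defines $c^*$. Below it,
Theorem~\ref{thm:bias}(i) excludes a prudent and unbiased procedure.

For $c\ge c^*$ choose $p\in(0,1]$ with $p\Lambda+(1-p)a/(a-1)=1$, and put
\begin{equation}\label{eq:f}
f(x,v)=\begin{cases}f_0(x/p,v),&x<p,\\ \rho(v),&x\ge p.\end{cases}
\end{equation}
The procedure $q_u=Xf(\xi,u)$ chooses at random between two calibrated
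procedures, so it is calibrated. It is unbiased because $\iint f=b/a$.

The two inequalities follow from $\Lambda(a,b)\ge\Lambda(a,\infty)$ and from
$\Lambda>1$ for $b\le1$. For $a>a_*$ we have
$\Lambda(a,a(1-F)/F)\to\Lambda(a,\infty)<1$ as $F\to0$, so that $Fc^*<a$
eventually. For $b>1$ we have $\Lambda(bF/(1-F),b)\to\Lambda(\infty,b)<1$ as
$F\to1$, so that $(1-F)c^*<b$ eventually.
\end{proof}

\section{Aggregation}\label{sec:agg}

A bias in the mean might be thought harmless if only quantiles are reported.
This section shows that it reappears in the quantiles when portfolios are added
together.

Take one open year from each of $n$ independent triangles, all with the same
$(a,b,\kappa)$. Index these years by $i=1,\dots,n$ and put $R=\sum_iR_i$. A
\emph{joint procedure} sees all the data and returns a law $Q$ for a vector
$(R_1^*,\dots,R_n^*)\in[0,\infty)^n$, with any dependence structure. Let $T_u$
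be the $u$-quantile of $R^*=\sum_iR_i^*$ under $Q$. The benchmark is
\[
\hat R=\frac ba\sum_iX_i,\qquad
\hat\sigma^2=\frac{bc}{a^2(a+1)}\sum_iX_i^2 .
\]
The error $R-\hat R=\sum_iS_i(1-W_i/F)$ has mean zero and variance
$\sum_ib\,\E S_i^2/\{a(c+1)\}=\E\hat\sigma^2$. For levels in a fixed compact
subset of $(0,\infty)$, Lyapunov's theorem and the law of large numbers give
\begin{equation}\label{eq:clt}
(R-\hat R)/\hat\sigma\xrightarrow{d}\mathcal N(0,1).
\end{equation}
The total can thus be predicted with relative error of order $n^{-1/2}$ at
every $c$. Independent draws from \eqref{eq:closed} do not achieve this. For
$a>1$ the law of large numbers gives $T_u/R\to a/(a-1)$ in probability, so the
coverage of each equal-tailed interval tends to zero. The following theorem
says when a repair exists.

\begin{theorem}[Diversification and the critical concentration]\label{thm:agg}
Let levels be free and let $(c,\bpi)$ be known.
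\begin{enumerate}[label=(\roman*)]
\item Let $0<u<1$ and $0<\lambda<\Lambda_{1-u}(a,b)/u$. There are $K<\infty$
and $\eta>0$ such that, for every $n$ and every joint procedure with prudent
marginals, some $\theta\in[1,K]^n$ has
\[
\E_\theta T_u\ge\lambda\,\E_\theta R\qquad\text{and}\qquad
\Pr\nolimits_\theta(T_u\ge\lambda R)\ge\eta .
\]
If $c<c^*(F)$, one can take $\lambda>1$ for all $u$ close enough to one.
\item If $c\ge c^*(F)$, there are joint procedures whose marginals are
calibrated and unbiased for every $n$, and for which
\[
(T_u-\hat R)/\hat\sigma\xrightarrow{p}\Phi^{-1}(u),\qquad
\Pr(R\le T_u)\to u ,
\]
for every $u\in(0,1)$ and every sequence of levels in a fixed compact subset of
$(0,\infty)$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) The event $\{R^*\le T_u\}$ has $Q$-probability at least $u$. The
conditional mean of $R_i^*$ on such an event is at least
$u^{-1}\int_0^uq_{i,v}\,dv$, where $q_{i,v}$ are the marginal quantiles. Choose
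$\lambda'\in(\lambda,\Lambda_{1-u}/u)$, and take $K,M$ from
Lemma~\ref{lem:average} with $\ell=\lambda'ub/a$. Then
\[
\tilde T:=\frac1u\sum_i\int_0^u\min(q_{i,v},MX_i)\,dv
\le\min\Bigl(T_u,\,M\sum_iX_i\Bigr).
\]
Apply \eqref{eq:average} to year $i$, integrate over each other level
$\theta_k\in[1,K]$ with weight $\theta_k^{-2}$, and sum over $i$. By
\eqref{eq:CL}, a weighted average of $\E_\theta[\tilde T-\lambda'R]$ is
non-negative. Hence some $\theta\in[1,K]^n$ has
$\E_\theta\tilde T\ge\lambda'\E_\theta R$, which proves the first claim.

Next, $\tilde T\le\lambda R+M\mathbf 1\{T_u\ge\lambda R\}\sum_iX_i$. The
Cauchy--Schwarz inequality gives
\[
(\lambda'-\lambda)\E_\theta R\le M\Pr\nolimits_\theta(T_u\ge\lambda R)^{1/2}
\sum_i(\E_\theta X_i^2)^{1/2}.
\]
The last sum is a fixed multiple of $\E_\theta R$, which proves the second
claim. Finally, $\Lambda_{1-u}/u\to\Lambda$ as $u\to1$.

(ii) Let $f$ be as in \eqref{eq:f} and put $\mu=b/a$. Since $\Lambda\le1$,
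Theorem~\ref{thm:bias}(iii) gives $a>2$. Therefore $f\le\max(r_0,\rho)$ is
square integrable. Put $\bar f(v)=\int_0^1f(x,v)\,dx$ and
$s^2=\int_0^1(\bar f-\mu)^2>0$.

We build variables $\xi_i$ from the paid amounts and random numbers $\omega$,
and variables $U_i$ from the paid amounts and independent random numbers
$\omega'$. Given the paid amounts, each $\xi_i$ and each $U_i$ will be uniform.
Let $Q$ be the law of $R_i^*=X_if(\xi_i,U_i)$, $i\le n$, given the data and
$\omega$. Its $i$-th marginal has quantile function $X_if(\xi_i,\cdot)$, and
$\xi_i$ is independent of all payments. So each marginal is calibrated and
unbiased.

\emph{Construction.} Put $N=\lceil n^{1/8}\rceil$ and
$h=\hat\sigma/(s\sqrt N)$. Going through the years in index order, form up to
$N$ groups, closing each as soon as its paid total reaches $h$. Years in a
completed group share one uniform $U_i$, independently across groups, and have
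independent uniform $\xi_i$.

Sort the remaining years by decreasing $X_i$ and deal them cyclically to the
cells of the $N\times N$ grid on the unit square. Shift the whole assignment
cyclically in each coordinate by an independent uniform number of cells. Then
draw each $(\xi_i,U_i)$ independently and uniformly in its cell. First
coordinates use $\omega$ and second coordinates use $\omega'$.

\emph{The groups.} All variances below are conditional on the data. We have
$X_{\max}=\max_iX_i=O_p(\log n)$, while $\sum X_i$ and $\hat\sigma^2$ are of
exact order $n$ in probability. With probability tending to one, all $N$ groups
are completed, with paid totals in $[h,h+X_{\max}]$. Let $U^{(k)}$ be the
uniform variable reserved for group $k$, and put
\[
H_n=\frac1{s\sqrt N}\sum_{k=1}^N\bigl(\bar f(U^{(k)})-\mu\bigr).
\]
The sum of $X_i(\bar f(U_i)-\mu)/\hat\sigma$ over the grouped years differs
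from $H_n$ by a centred term of variance at most $(X_{\max}/h)^2=o_p(1)$. The
terms $X_i(f(\xi_i,U_i)-\bar f(U_i))$ are centred and uncorrelated, with total
variance at most $\|f\|_2^2X_{\max}N(h+X_{\max})=o_p(n)$.

\emph{The grid.} Because the years were dealt in decreasing order, the sums of
$X_i$ in any two cells differ by at most $X_{\max}$. Likewise the sums of
$X_i^2$ differ by at most $X_{\max}^2$. Let $f_N$ be the cellwise average of
$f$. Its values average to $\mu$. Given the shifts, the sum of
$X_i(f(\xi_i,U_i)-\mu)$ over the remaining years therefore has mean at most
$2\mu N^2X_{\max}=o_p(\sqrt n)$ in absolute value. Its variance is at most
\[
\|f-f_N\|_2^2\Bigl(\sum_iX_i^2+N^2X_{\max}^2\Bigr)=o_p(n),
\]
since $f_N\to f$ in $L^2$.

Altogether $(R^*-\hat R)/\hat\sigma=H_n+o_p(1)$. The variable $H_n$ depends on
$\omega'$ only and is asymptotically standard normal. By Markov's inequality,
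the $Q$-probability that the remainder exceeds any fixed positive size tends to
zero in probability. The quantiles therefore converge as stated, and
\eqref{eq:clt} gives their coverage.
\end{proof}

\section{The tail of a prudent predictive}\label{sec:tail}

We return to a single triangle, with total reserve $R=\sum_iR_i$, and allow the
allocation parameters to be unknown. Three states of knowledge are considered:
\begin{enumerate}[label=(P\arabic*),leftmargin=*]
\item $\bpi$ is known and $c$ lies in a known set with smallest element
$c_0>0$, which includes the case of known $c$;
\item $\bpi$ is known and $c>0$ is arbitrary;
\item both $c$ and $\bpi$ are arbitrary.
\end{enumerate}
Each can be combined with free or anchored levels. Table~\ref{tab:tail} defines
a function $\tau$ for each combination. All parameter values give $\D$ a
positive density, so they share the same null sets.

\begin{table}[ht]\centering
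\caption{The lightest prudent tail $\tau(r)$. The triangle has $I$ accident
years and $d$ observed link ratios.}\label{tab:tail}
\begin{tabular}{@{}lll@{}}
\toprule
&Free levels&Anchored levels\\
\midrule
(P1)&$r^{-c_0\pi_0}$&$r^{-c_0\pi_0}(\log r)^{-I}$\\
(P2)&$(\log r)^{-(d+1)}$&$(\log r)^{-(d+I)}$\\
(P3)&$(\log r)^{-I}$&$(\log r)^{-(2I-1)}$\\
\bottomrule
\end{tabular}
\end{table}

\begin{theorem}[Lightest prudent tail]\label{thm:tail}
Let $I\ge J\ge3$ and write $\bar Q(r)=Q((r,\infty))$. In each of the six cases:
\begin{enumerate}[label=(\roman*)]
\item every prudent procedure for $R$ has
$\limsup_{r\to\infty}\bar Q(r)/\tau(r)>0$ almost surely;
\item some prudent procedure for $R$ has
$\limsup_{r\to\infty}\bar Q(r)/\tau(r)<\infty$ almost surely.
\end{enumerate}
In particular, under (P2) or (P3) every prudent predictive has, almost surely,
no finite moment of any positive order.
\end{theorem}

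\begin{proof}
Use the logits of the observed $Y_{ij}$ and $y_i=\log X_i$ as coordinates of
$\D$. The link ratios contribute the density
\begin{equation}\label{eq:lik}
\Lik=\prod_{j=1}^{J-1}\prod_{i=1}^{I-j}
\frac{Y_{ij}^{A_{j-1}}(1-Y_{ij})^{c\pi_j}}{\Bf(A_{j-1},c\pi_j)} .
\end{equation}
Let $\varphi_i$ be the density of $\log S_i$. For an open year, $\log W_i$ has
density $\psi_i(t)=e^{at}(1-e^t)^{b-1}/\Bf(a,b)$ for $t<0$, and zero otherwise.
A closed year contributes $\varphi_i(y_i)$ and an open year contributes
\begin{equation}\label{eq:row}
\int\varphi_i(t)\,\psi_i(y_i-t)\,dt .
\end{equation}
Restricting $S_i$ to a set restricts $e^t$ to that set. Let $\vartheta$ denote
all unknown parameters, and let $p_\vartheta(\D;r)$ be the density of $\D$ on
the event $\{R>r\}$. Constants below may depend on $\D$, but not on $r$ or
$\vartheta$.

\emph{(i) Choice of parameters.} We find $\vartheta_r$ such that, for every
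$\D$,
\begin{equation}\label{eq:k}
k(\D):=\liminf_{r\to\infty}p_{\vartheta_r}(\D;r)/\tau(r)>0 ,
\end{equation}
where $r$ runs through the integers. Put $\epsilon=1/\log r$. Under (P1) take
$c=c_0$. Under (P2) take $c=\epsilon$. Under (P3) take $c\pi_0=\epsilon$ and
$c\pi_j=1$ for $j\ge1$. The identity
\[
\frac1{\Bf(x,x')}=\frac{xx'}{x+x'}\,
\frac{\Gamma(x+x'+1)}{\Gamma(x+1)\Gamma(x'+1)}
\]
shows that $\Lik$ is of exact order $1$, $\epsilon^d$ and $\epsilon^{I-1}$
respectively. It also shows that $\psi_I(t)\asymp A_0e^{A_0t}$, uniformly in
$t\le-1$ and large $r$. For each open year $i<I$, the law of $W_i$ converges
weakly to a law not concentrated at zero: a Beta law under (P1) and (P3), and a
Bernoulli law under (P2). For large $r$, the event $S_I\ge2r$ implies $R>r$.

Under free levels take $\theta_I=r$ and $\theta_i=1$ for $i<I$. Each year $i<I$
contributes $\E\varphi_i(y_i-\log W_i)$. This has a positive limit, because
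$\varphi_i$ is continuous and positive and vanishes at infinity. On the event
$2r\le S_I\le3r$, whose probability is constant, year $I$ contributes at least
a constant times $A_0r^{-A_0}$. So
$p_{\vartheta_r}\gtrsim\Lik A_0r^{-A_0}$.

Under anchored levels take $\alpha=\epsilon$ and $\beta=r^{-2}$. Then
\[
\varphi_i(t)=\frac{\exp(\epsilon E_it-2E_i-e^t/r^2)}{\Gamma(\epsilon E_i)}
\gtrsim\epsilon\qquad\text{for }y_i\le t\le2\log r .
\]
Each year $i<I$ contributes at least a constant times
$\epsilon\Pr(W_i\ge e^{y_i}r^{-2})\asymp\epsilon$. On $2r\le S_I\le r^2$, year
$I$ contributes at least a constant times
$\epsilon\{(2r)^{-A_0}-r^{-2A_0}\}\asymp\epsilon r^{-A_0}$. So
$p_{\vartheta_r}\gtrsim\Lik\epsilon^Ir^{-A_0}$. Since $r^{-A_0}$ is constant
under (P2) and (P3), \eqref{eq:k} holds in all six cases.

\emph{(i) Conclusion.} Let $\mathcal E$ be the set of $(\D,\xi)$ on which
$\bar Q(r)/\tau(r)\to0$. Fix $\eta>0$ and put $u_r=1-\eta\tau(r)$. For large
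$r$, prudence at $\vartheta_r$ gives
\[
\eta\tau(r)\ge\Pr\nolimits_{\vartheta_r}(R>q_{u_r})
\ge\E_\xi\int\mathbf 1\{q_{u_r}\le r\}\,p_{\vartheta_r}(\D;r)\,d\D .
\]
On $\mathcal E$ the indicator eventually equals one. Fatou's lemma yields
$\eta\ge\E_\xi\int\mathbf 1_{\mathcal E}\,k(\D)\,d\D$. As $\eta$ is arbitrary
and $k>0$, the set $\mathcal E$ is null. A finite moment of order $\nu>0$ would
imply $r^\nu\bar Q(r)\to0$, so the final assertion of the theorem also follows.

\emph{(ii) A uniform bound.} We show that, for almost every $\D$,
\begin{equation}\label{eq:envelope}
\sup_\vartheta p_\vartheta(\D;r)=O(\tau(r)).
\end{equation}
Take $\gamma>0$ from Lemma~\ref{lem:lik}. Since $A_j\le c$ and powers of $c$
are absorbed by $e^{-\gamma c}$, that lemma gives
\begin{equation}\label{eq:Lbounds}
(1+c)\Lik e^{\gamma c}\le C,\qquad \Lik e^{\gamma c}\le CA_0^{\nu},
\end{equation}
with $\nu=d$ under (P2) and $\nu=I-1$ under (P3).

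If $R>r$, some open year has $S_i>r/J$. It suffices to bound the density of
$\D$ on each of these finitely many events. Put $x=1-e^{-\gamma}$,
$w=J\max_iX_i/r$ and $\lambda=\log(x/w)=\log r+O(1)$, and let $r$ be so large
that $w<\min(x,1/2)$. On the event in question, the argument of $\psi_i$ in
\eqref{eq:row} is below $\log w$. In that range, inequality \eqref{eq:beta} of
the appendix gives $\psi_i(t)\le2a(e^t/x)^ae^{\gamma c}$. Hence
\begin{equation}\label{eq:psi}
\sup_{t<\log w}\psi_i(t)\le2ae^{-\lambda a}e^{\gamma c},\qquad
\int_{-\infty}^{\log w}\psi_i(t)\,dt\le2e^{-\lambda a}e^{\gamma c},
\end{equation}
where $A_0\le a\le c$.

Under free levels, each other year contributes at most $\sup\varphi_k$, which
does not depend on its level. By the first bound in \eqref{eq:psi}, the density
is at most $C\Lik e^{\gamma c}ae^{-\lambda a}$. Under (P1) this is
$O(r^{-c_0\pi_0})$ by \eqref{eq:Lbounds}. Under (P2) and (P3) use
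$ae^{-\lambda a}\le\lambda^{-1}e^{-\lambda A_0/2}$. The density is then at most
$C\lambda^{-1}A_0^\nu e^{-\lambda A_0/2}=O(\lambda^{-\nu-1})$.

Under anchored levels use $z^k/\Gamma(k)\le ke^z$ for $k,z>0$, which follows by
restricting the Gamma integral to $(0,z)$. It gives $\varphi_k\le\alpha E_k$
for every year $k$. Year $1$ is closed. Applying the inequality to years $1$
and $i$ with $z=\beta e^t/2$ gives
\[
\varphi_1(y_1)\varphi_i(t)\le\alpha^2E_1E_i
\bigl\{2^{E_1+E_i}(X_1e^{-t})^{E_1}\bigr\}^\alpha
\le C\alpha^2r^{-\alpha E_1/2}
\]
for $e^t>r/J$ and large $r$. By the second bound in \eqref{eq:psi}, the density
is at most
\[
C\,\bigl(\alpha^Ir^{-\alpha E_1/2}\bigr)
\bigl(\Lik e^{\gamma c}e^{-\lambda A_0}\bigr).
\]
The first bracket is $O((\log r)^{-I})$ uniformly in $\alpha$. By
\eqref{eq:Lbounds}, the second is $O(r^{-c_0\pi_0})$ under (P1) and
$O(\lambda^{-\nu})$ otherwise. This proves \eqref{eq:envelope}.

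\emph{(ii) The procedure.} Fix a positive continuous probability density $p_0$
for $\D$, and set
\[
\bar Q(r)=\min\Bigl\{1,\ \sup_\vartheta p_\vartheta(\D;r)/p_0(\D)\Bigr\},
\qquad r\ge0 .
\]
The joint density of $\D$ and the open reserves is continuous where these
reserves are positive. By Fatou's lemma each $p_\vartheta$, and hence $\bar Q$,
is lower semicontinuous in $(\D,r)$. Thus $\bar Q$ is measurable and, being
non-increasing, right-continuous in $r$. By \eqref{eq:envelope} it is a
survival function of order $O(\tau)$, except on a null set where $Q$ may be
chosen arbitrarily. Finally, $\bar Q(q_u)\le1-u$ implies
$p_\vartheta(\D;q_u)\le(1-u)p_0(\D)$ for every $\vartheta$. Therefore
\[
\Pr\nolimits_\vartheta(R>q_u)=\int p_\vartheta(\D;q_u(\D))\,d\D\le1-u .
\qedhere
\]
\end{proof}

\begin{remark}[Reading the exponents]
Under (P3) with free levels, the exponent counts the payments in the first
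column. A reserve of size $r$ is unremarkable if $c\pi_0$ is of order
$1/\log r$. Each first-column payment counts against that value by a factor of
order $\log r$ only. A very stable triangle can make the constant in front of
$\tau$ small, but cannot change its order.
\end{remark}

\section{Empirical illustration}\label{sec:empirical}

Table~\ref{tab:bench} evaluates the bound for the most recent accident year of
the three benchmarks of \citet{VOV2026}, with their estimates treated as true
values. The entries use \eqref{eq:Lambda}, \eqref{eq:limit} and the
monotonicity in Lemma~\ref{lem:monotone}. For integer arguments $G$ is a finite
binomial sum, so no simulation is involved.

\begin{table}[ht]\centering
\caption{The smallest worst-case bias factor of a prudent procedure for the
most recent accident year.}\label{tab:bench}
\begin{tabular}{@{}lrrrlc@{}}
\toprule
Portfolio&$c$&$F$&$a$&Bound on $\Lambda$&$c\ge c^*(F)$?\\
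\midrule
Taylor--Ashe&189.1&0.0692&13.1&$\le\Lambda(13,24)<0.9$&yes\\
RAA&24.3&0.1121&2.7&$\ge\Lambda(3,24)>1.4$&no\\
Mortgage&152.0&0.0079&1.2&$\ge\frac{a}{2(a-1)}\Lambda(2,\infty)>5.7$&no\\
\bottomrule
\end{tabular}
\end{table}

The two years that \citet{VOV2026} exclude from their moment summaries admit no
prudent and unbiased predictive at these parameter values. The Taylor--Ashe
year admits one.

The point $(a,b)=(3,24)$ corresponds to $c=27$ and $F=1/9$, close to their
posterior fit for RAA. There $r_0\approx10.22$, $u_0\approx0.588$ and
$\Lambda\approx1.41$, against $1.50$ for the closed form. The equation
$\Lambda_\delta=1$ gives $\delta\approx0.08$. Every unbiased procedure thus has
a worst-case coverage shortfall of about eight points or more, even with
$(c,\bpi)$ known. Finally, $\Lambda_{0.005}/0.995\approx1.34$. However many
such years are pooled, prudent marginals leave the expected $99.5\%$ quantile
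of the total more than a third above the expected reserve in the worst case.

\section{Discussion}\label{sec:discussion}

The moment difficulties of the closed form are largely those of the prediction
problem. Under free levels and known $(c,\bpi)$, its bias on a young year can
be reduced, but can be removed only once $cF$ reaches about $6.6$. In the same
setting its moment condition for the total, $k<c\pi_0$, is the best possible,
by case (P1) of Theorem~\ref{thm:tail}. When $c$ is unrestricted, the loss of
all moments is shared by every prudent procedure, and anchoring the levels only
changes a power of the logarithm. Such a predictive cannot supply a best
estimate, a standard error or an expected shortfall. These need a separate
estimator, a restriction on $c$, or a cap on the confidence levels at which
coverage is claimed.

\subsection{Limitations}

The attaining procedures show that the bounds are sharp and are not proposed
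for practice. Those of Sections~\ref{sec:mean} and~\ref{sec:agg} use the true
$(c,\bpi)$, are randomised and can place mass at zero. Their mean is unbiased
but need not equal the Chain-Ladder reserve on a given triangle. The procedure
of Section~\ref{sec:tail} is shown to be prudent, not exactly calibrated. None
is claimed to be conditionally calibrated.

Apart from the case in Remark~\ref{rem:scope}, the bias bounds are worst cases
over a range of levels that may be wide, so reliable information on the levels
can weaken them. The tail bound uses confidence levels arbitrarily close to one
and says nothing about the size of a single quantile. Finally,
Theorem~\ref{thm:agg} concerns independent years of equal maturity. We have not
determined the smallest bias for the total of a single triangle.

\appendix
\section{Proofs and derivations}

\subsection{Monotonicity of the bias factor}

\begin{lemma}[Monotonicity and limits]\label{lem:monotone}
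The function $\Lambda$ extends continuously to $(1,\infty]\times(0,\infty]$,
with $\Lambda(\infty,\infty)=1/2$ and $\Lambda(\infty,b)<1$ for $b>1$. The
product $(1-1/a)\Lambda(a,b)$ is non-increasing in each argument. In
particular, $\Lambda$ decreases strictly in $a$.
\end{lemma}

\begin{proof}
\emph{Continuity.} We have $V\overset d=\Gamma_b/\Gamma_a$ with independent
Gamma variables. Let $\rho_{a,b}$ be the quantile function of
$(\Gamma_b/b)/(\Gamma_a/a)$, where $\Gamma_\infty/\infty$ means $1$. By
\eqref{eq:minorant},
\[
\Lambda(a,b)=\int_0^1u\inf_{u\le v<1}\frac{\rho_{a,b}(v)}v\,du ,
\]
and this formula defines the extension. Along a convergent sequence of
parameters, the quantile functions converge locally uniformly on $(0,1)$, since
they are monotone with a continuous limit. They also converge in $L^1$, by
Scheff\'e's lemma, because their integrals $(1-1/a)^{-1}$ converge. By
monotonicity of $\rho_{a,b}$, the infimum over $[u,1)$ is within a factor
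$1-\epsilon$ of the infimum over $[u,1-\epsilon]$. So the integrands converge
pointwise. They are dominated by the quantile functions, which proves
continuity.

At $(\infty,\infty)$ the integrand is $u$. For $1<b<\infty$ we have
$\rho_{\infty,b}(u)/u\to\infty$ as $u\to0$. The integrand is then strictly
below $\rho_{\infty,b}$ near zero, and $\Lambda(\infty,b)<1$.

\emph{Monotonicity.} By continuity we may take finite $1<a_1\le a$ and
$b_1\le b$. Let $V_1$, $\rho_1$ and $\crho_1$ belong to $(a_1,b_1)$. A Gamma
variable of smaller shape is one of larger shape times an independent Beta
variable. So $\log V_1\overset d=\log V+T$ for some independent $T$.

The density $h$ of $\log V$ is proportional to $e^{bt}(1+e^t)^{-c}$ and is
log-concave. If $H$ is its distribution function, $h\circ H^{-1}$ is therefore
concave. The density $h_1$ and distribution function $H_1$ of $\log V_1$
satisfy
\[
h_1(t)=\E\,(h\circ H^{-1})(H(t-T))\le(h\circ H^{-1})(H_1(t)),
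\]
by Jensen's inequality. Thus $(H_1^{-1})'\ge(H^{-1})'$, which is the dispersive
ordering of \citet{LT1981}. Equivalently, $\chi=\rho_1/\rho$ is non-decreasing.

Now \eqref{eq:minorant} gives $\crho_1\ge\chi\crho$. Both $\chi$ and
$\crho/\rho$ are non-decreasing, so Chebyshev's integral inequality for the
measure $\rho(u)\,du$ yields
\[
\int\crho_1\ge\int\chi\,\frac{\crho}{\rho}\,\rho
\ge\frac{\int\rho_1\int\crho}{\int\rho}.
\]
Since $\int\crho/\int\rho=(1-1/a)\Lambda(a,b)$, this is the claim.
\end{proof}

\subsection{The likelihood of the link ratios}

For $k,k'>0$ and $0<x<1$, restricting the Beta integral to $(0,x)$ and using
$(1-v)^{k'-1}\ge(1-x)^{k'}$ there gives
\begin{equation}\label{eq:beta}
1/\Bf(k,k')\le k\,x^{-k}(1-x)^{-k'} .
\end{equation}

\begin{lemma}[Likelihood bound]\label{lem:lik}
Let $I\ge J\ge3$. For almost every $\D$ there is $\gamma>0$ such that, for all
$(c,\bpi)$,
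\[
\Lik\le e^{-2\gamma c}\prod_{j=1}^{J-1}A_{j-1}^{\,I-j}.
\]
\end{lemma}

\begin{proof}
Column $j$ has $n=I-j$ ratios, which are almost surely distinct. By
\eqref{eq:beta}, its factor in \eqref{eq:lik} is at most
\[
A_{j-1}^n\left(\frac{\prod_iY_{ij}}{x^n}\right)^{A_{j-1}}
\left(\frac{\prod_i(1-Y_{ij})}{(1-x)^n}\right)^{c\pi_j}
\]
for any $x\in(0,1)$. If $n\ge2$, let $x$ be the arithmetic mean of the ratios.
Both bases are then below one, by the arithmetic--geometric mean inequality. So
the factor is at most $A_{j-1}^ne^{-\gamma_jA_j}$ for some $\gamma_j>0$. When
$I>J$ this covers every column, and $A_{J-1}=c$ finishes the proof.

When $I=J$ the last column has a single ratio. Take $x$ below it, and so close
that the first base is at most $e^{\gamma_{J-2}/2}$. The second base is below
one. Combined with the factor $e^{-\gamma_{J-2}A_{J-2}}$ from column $J-2\ge1$,
this gives exponential decay in both $A_{J-2}$ and $c\pi_{J-1}$, whose sum is
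$c$.
\end{proof}

\end{document}
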